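# Inferring a tree from the frequency of all paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of recovering a graph from the numbers of occurrences of its paths when paths of every length are counted. Akutsu, Fukagawa, Jansson and Sadakane asked whether this can be done in polynomial time for trees over a fixed alphabet. We show that the problem is strongly NP-complete even for a one-letter alphabet and trees of maximum degree 3. It follows that recognizing the distance distributions (Hosoya polynomials) of trees, or of graphs, is NP-complete. The hardness is robust: unless P=NP, no polynomial time algorithm achieves relative error $n^{-\varepsilon}$ in any $L_p$ distance or in the distance between cumulative path counts, even when an exact solution with $n$ vertices exists. For cumulative path counts, we complement this with a polynomial time approximation scheme.

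**keywords:** Pre-image; Path frequency; Distance distribution; Hosoya polynomial; Hardness of approximation

## 1 Introduction

Many graph kernels represent a chemical compound by a *feature vector* that counts its labeled paths [14]. To design compounds with such a representation, one has to go back from a vector to a graph. This is the *pre-image problem* for graphs [2]. A vector produced by regression or optimization is seldom exactly the feature vector of a graph, so the approximate version of the problem matters as much as the exact one.

Akutsu, Fukagawa, Jansson and Sadakane [1] studied the complexity of this problem. They gave polynomial time algorithms for trees when the degree, the alphabet and the length $K$ of the counted paths are bounded, and they proved NP-hardness in several other cases. Their reductions for trees depend on labels, which identify the gadgets, and on the cutoff $K$, which hides how the gadgets are joined. They asked for the complexity of inferring a tree over a fixed alphabet when *all* non-tottering paths are given. They also proposed to look for approximation algorithms for the hard cases.

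We show that neither labels nor a cutoff is needed: the problem with all paths is strongly NP-complete for unlabeled trees of maximum degree 3. We then show that it is NP-hard to approximate within relative error $n^{-\varepsilon}$, where $n$ is the number of vertices. In the $L_1$ distance, this means that an efficient algorithm must sometimes make an error of $n^{2-\varepsilon}$ on a realizable vector that counts only $n^2$ paths altogether. The same bound holds if we only compare the numbers of paths of length *at most* $t$. For that distance, we give a dynamic programming algorithm with additive error $\varepsilon n^2$ for every fixed $\varepsilon>0$.

These results also concern an older subject. The path frequency of an unlabeled tree is its *distance distribution* [6], which was studied by Faudree, Rousseau and Schelp in 1973 [7]. Its generating function is the *Hosoya polynomial*, or Wiener polynomial, of chemical graph theory [13, 16]. To our knowledge, the complexity of recognizing distance distributions was open both for trees and for general graphs. Both problems turn out to be NP-complete. Thus, unlike degree sequences, distance distributions have no efficiently testable characterization unless P=NP. We also show that it is coNP-complete to decide whether a given tree is determined by its distance distribution.

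There are two difficulties. First, a reduction must write down the number of paths of every length without knowing a solution. We use a gadget whose two states look identical from every vertex outside it. Second, a histogram of distances must force the shape of an arbitrary tree. We give each vertex the charge 2 minus its degree and show that our histograms attain equality in an inequality on these charges. The hardness of approximation comes from a stability version of this argument.

Some neighboring problems have been classified. Nagamochi [15] solved the pre-image problem for $K=1$ in polynomial time. Goldman et al. [11] gave pseudo polynomial time algorithms for finding a tree with a given *sum* of distances. They also showed that reconstructing a tree from the sizes of its edge splits is NP-complete, which remains true for maximum degree 3 [9]. Points on a line can be recovered from their multiset of distances in pseudo polynomial time (see [17]). Bartha, Burcsi and Lipták [4] studied extensions to weighted trees and gave reconstruction algorithms and non-uniqueness results. Our first step shows that the weighted tree problem is strongly NP-complete. Finally, reconstructing a graph from homomorphism counts is hard [5, 10], but those reductions use labeled patterns or patterns with cycles, and do not apply to unlabeled paths in a tree.

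## 2 Problem definitions

Graphs are finite, simple and connected, and $|G|$ is the number of vertices of $G$. Following [1], a *path* of length $t\ge 0$ is a sequence $(u_0,\ldots,u_t)$ of vertices in which consecutive vertices are adjacent and $u_i\ne u_{i+2}$ for all $i$. The two directions of a path are counted separately. We work with a one-letter alphabet, so our hardness results hold for every alphabet.

Let $f_t(G)$ be the number of paths of length $t$, and let
$$\boldsymbol f(G)=(f_0(G),f_1(G),f_2(G),\ldots).$$
For a tree $T$, $f_t(T)$ is the number of ordered pairs $(u,u')$ at distance $d(u,u')=t$.

A vector $\boldsymbol v=(v_0,\ldots,v_{n-1})$ of non-negative integers is *admissible* if $v_0=n$ and $\sum_t v_t=n^2$. We put $v_t=0$ for $t\ge n$. The feature vector of any tree is admissible. Running times are measured in terms of $n$.

**Definition 1** (**GIAP**: Graph Inference from All Paths) *Given an admissible vector $\boldsymbol v$, find a graph $G$ with $\boldsymbol f(G)=\boldsymbol v$, or report that none exists.*

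**Definition 2** (**GIAP-M**: GIAP with Minimum Error) *Given an admissible vector $\boldsymbol v$, find a graph $G$ that minimizes $\|\boldsymbol f(G)-\boldsymbol v\|$.*

The norm is either the $L_p$ norm for a fixed positive integer $p$, as in [1], or the *cumulative norm*
$$\|\boldsymbol u\|_{\rm cum}=\sup_t|u_0+u_1+\cdots+u_t|\le\|\boldsymbol u\|_1 .$$
A graph with a cycle has paths of every length and is at infinite distance from $\boldsymbol v$. Hence only trees can be solutions of either problem.

A *weighted tree* $U$ has positive integer edge weights. Let $S(U)$ be the multiset of the weighted distances of its unordered pairs of distinct vertices.

**Definition 3** (**WTID**: Weighted Tree Inference from Distances) *Given a multiset $S$ of positive integers, find a weighted tree $U$ with $S(U)=S$, or report that none exists.*

Statements on NP-completeness refer to the decision versions of these problems.

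## 3 Approximation algorithm for trees

This section treats GIAP-M under the cumulative norm. We allow a bound $D\ge2$ on the degree of the output tree, where $D=2n$ amounts to no restriction. Let $k$ be a positive integer.

A *piece* is a tree with two *terminals* $a$ and $b$, which may coincide. Its *size* $s$ is the number of its non-terminal vertices. Its *type* consists of:

- the numbers $s$, $d(a,b)$, $\deg(a)$ and $\deg(b)$;
- if $s>0$, for each terminal and each $i=1,\ldots,k$, the $\lceil is/k\rceil$-th smallest distance from that terminal to a non-terminal vertex.

For two pieces of the same type and any $t$, the numbers of non-terminal vertices within distance $t$ of $a$ differ by at most $s/k$. The same holds for $b$.

**Lemma 1** *Every tree $T$ is an edge-disjoint union of at most $5k$ pieces of size at most $2|T|/k$ that share only terminals.*

*Proof.* Root $T$. While more than $|T|/k$ vertices remain, mark a deepest vertex whose remaining subtree has more than $|T|/k$ vertices, and delete that subtree. Let $X$ consist of the root, the marked vertices and their lowest common ancestors. Then $|X|\le 2k$, and each component of $T-X$ has at most $|T|/k$ vertices and at most two neighbors in $X$.

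The components with two neighbors and the edges inside $X$ give at most $2k$ pieces. For each $a\in X$, pack the components whose only neighbor is $a$ into groups of at most $2|T|/k$ vertices, so that at most one group has fewer than $|T|/k$ vertices. Each group forms a piece with $b=a$. This gives at most $3k$ further pieces. □

**Lemma 2** *Among the pieces with at most $2n$ vertices and maximum degree at most $D$, one representative of each type can be computed in $n^{O(k)}$ total time.*

*Proof.* There are $n^{O(k)}$ candidate types. Fix one, with $d(a,b)=d$. Let $c(i,j)$ count the vertices at distance $j$ from the $a$–$b$ path whose nearest vertex on that path is at distance $i$ from $a$. Such a vertex is at distance $i+j$ from $a$ and $d-i+j$ from $b$. An array of non-negative integers arises from a piece of maximum degree at most $D$ exactly when, for $0\le i\le d$,

- $c(i,0)=1$;
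- $c(i,1)$ plus the number of path edges at position $i$ is at most $D$;
- $c(i,j+1)\le (D-1)c(i,j)$ for $j\ge1$.

The terminal degrees prescribe $c(0,1)$ and $c(d,1)$. The $r$-th smallest distance equals $\alpha$ exactly when at least $r$ distances are at most $\alpha$ and fewer than $r$ are less than $\alpha$. Hence the rest of the type can be checked from $4k+1$ counters, each of which sums the array over a known set of cells.

We scan the $O(n^2)$ cells in lexicographic order by dynamic programming, recording the value of the current cell and the counters. The table has $n^{O(k)}$ entries, and traceback gives a piece if one exists. □

The algorithm tries all ways of choosing at most $5k$ representatives, with repetition, and identifying some of their terminals. Among the results that are trees of maximum degree at most $D$, it outputs one closest to $\boldsymbol v$. This takes $n^{O(k^2)}$ time.

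Let $T^*$ be an optimal tree. The one-vertex tree has error less than $n^2$, so $|T^*|\le2n$. Decompose $T^*$ by Lemma 1 and replace its pieces one at a time by their representatives. This preserves the degree bound and the number of vertices, and the final tree is examined by the algorithm.

Consider how replacing a piece of size $s$ changes the number of ordered pairs at distance at most $t$. Pairs of non-terminal vertices of the piece change it by at most $s^2$. Any other vertex reaches the piece through one fixed terminal, so its pairs with the non-terminal vertices change the number by at most $2s/k$. All remaining distances are unchanged. Summed over the pieces, the change is at most
$$\sum\left(s^2+2s|T^*|/k\right)\le 4|T^*|^2/k\le16n^2/k .$$
Taking $k=\lceil16/\varepsilon\rceil$ gives the following.

**Theorem 1** *For $0<\varepsilon\le1$, GIAP-M under the cumulative norm can be solved within additive error $\varepsilon n^2$ in $n^{O(1/\varepsilon^2)}$ time, with or without a degree bound.*

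## 4 Hardness of exact inference

### 4.1 Hardness of WTID

We reduce from the following NP-complete problem [8].

**Three-Dimensional Matching (3DM)**

**Instance:** Disjoint sets $A_0,A_1,A_2$ of size $q$, and a set $M\subseteq A_0\times A_1\times A_2$.

**Question:** Does $M$ contain a *matching*, that is, a set of triples that covers each element exactly once?

Let $m=|M|$, and let $s(j)$ be the number of triples containing the element $j$. We may assume that $m\ge2$ and that $s(j)\ge1$ for all $j$. An *incidence* is a pair $g=(e,j)$, where $j$ is an element of $e\in M$. There are $3m$ incidences.

We first define a family of trees with colored edges. The *leaf colors* are the elements, the triples, and three symbols $y_0,y_1,y_2$, whose indices are taken modulo 3.

- The *backbone* is a fixed tree with all degrees 1 or 3 and with one leaf $r_g$ for each incidence $g$. Each of its edges has a new color of its own. The edge at $r_g$ has color $b_g$.
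- For each $g=(e,j)$ with $j\in A_i$, we attach a *block* to $r_g$. We join $r_g$ to two new vertices $u_g,u_g'$ by edges of color $h$, where $h$ is a new color common to all blocks. Each of $u_g,u'_g$ receives two pendant edges, which form a *cherry*. The color pairs of the two cherries are
$$\{j,y_i\},\ \{e,y_{i+1}\}\ \text{ in state 1},\qquad \{j,y_{i+1}\},\ \{e,y_i\}\ \text{ in state 0}.$$

An assignment $x$ of states to the blocks gives a tree $U_x$. It has $\ell=12m$ leaves and $\ell-2$ vertices of degree 3, so it has $N=2\ell-2$ vertices. Let $\Gamma(x)$ be the multiset of the color pairs of its cherries. The target multiset $\Gamma$ contains

- each of $\{e,y_0\},\{e,y_1\},\{e,y_2\}$ once, for every $e\in M$;
- $\{j,y_i\}$ once and $\{j,y_{i+1}\}$ exactly $s(j)-1$ times, for every $i$ and every $j\in A_i$.

**Lemma 3** *$\Gamma(x)=\Gamma$ holds if and only if there is a matching $M'$ such that the blocks in state 1 are exactly the blocks $(e,j)$ with $e\in M'$.*

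*Proof.* Let $x_0,x_1,x_2$ be the states of the three blocks of a triple $e$. The pairs containing $e$ are $\{e,y_{i+x_i}\}$ for $i=0,1,2$. They are distinct if the three states are equal. Otherwise $x_i=1$ and $x_{i+1}=0$ for some $i$, and two pairs coincide. The pairs containing an element $j$ agree with $\Gamma$ if and only if exactly one block of $j$ is in state 1. □

Next we turn colors into weights, using the standard power-sum construction of a set with distinct sums. Number the colors $1,\ldots,C$, where $C=O(m)$. Put $R=3C^3+1$ and
$$w(c)=4(R^3+c^3R^2+c^2R+c)+\begin{cases}1,&\text{if $c$ is a leaf color},\\0,&\text{otherwise.}\end{cases}$$
Suppose that a multiset of $t\le3$ colors has total weight $d$. The digits of $\lfloor d/4\rfloor$ in base $R$ are $t,\sum c^3,\sum c^2,\sum c$. By Newton's identities,
$$d\text{ determines the multiset, and }\ 4tR^3\le d<4(t+1)R^3. \tag{1}$$
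Four or more colors have total weight at least $16R^3$. From now on $U_x$ is a weighted tree. Its total weight $W$ is independent of $x$ and polynomial in $m$.

In either state, the leaf of color $c$ in block $g$ is at distance $w(c)+w(h)$ from $r_g$. Its distances to $u_g$ and $u'_g$ are $w(c)$ and $w(c)+2w(h)$ in some order. Therefore, if we omit the pairs of leaves in a common block, the remaining distances form a multiset $S_0$ that does not depend on $x$.

Let $\Pi$ be the multiset that contains, for every block, all six pairs of its four leaf colors. Then
$$S(U_x)=S_0\ \uplus\ \{w(c)+w(c'):\{c,c'\}\in\Gamma(x)\}\ \uplus\ \{w(c)+w(c')+2w(h):\{c,c'\}\in\Pi\setminus\Gamma(x)\}.$$
We have $\Gamma\subseteq\Pi$ as multisets. We define the instance $S$ of WTID by the same formula with $\Gamma$ in place of $\Gamma(x)$.

**Lemma 4** *A weighted tree $U$ satisfies $S(U)=S$ if and only if it is isomorphic to some $U_x$ with $\Gamma(x)=\Gamma$. Different assignments $x$ give non-isomorphic weighted trees.*

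*Proof.* The "if" part holds by the definition of $S$. The last assertion holds because an isomorphism preserves colors, and hence the state of the block behind each $b_g$.

Suppose that $S(U)=S$. Then $U$ has $N$ vertices. All members of $S$ are at least $4R^3$, and exactly $N-1$ of them are less than $8R^3$. These must be the edge weights of $U$. So the edges of $U$ carry colors, with the same multiplicities as in any $U_x$. By (1), $S$ also determines the color multisets of the paths with two or three edges. They are the same as in any $U_x$, except that the adjacent pairs of leaf colors form $\Gamma$.

In particular, two edges with backbone colors are adjacent in $U$ exactly when they are adjacent in the backbone. Three pairwise adjacent edges of a tree have a common vertex. Map each inner vertex of the backbone to the common vertex of the corresponding three edges of $U$, and map $r_g$ to the other end of the edge colored $b_g$. Adjacent inner vertices have different images, since otherwise two non-adjacent backbone edges would be adjacent in $U$. Thus each backbone edge is mapped onto the edge of the same color, and paths are mapped to paths. As $U$ is a tree, the map is injective. We identify the backbone with its image.

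Since $m\ge2$, every inner vertex of the backbone is incident with an edge whose color is not of the form $b_g$. Such an edge is adjacent only to backbone edges, so no further edge meets an inner vertex. The edge colored $b_g$ is adjacent to exactly two edges of color $h$ and to no edge with a leaf color. These two edges therefore start at $r_g$. As $U$ has no cycle, their other ends $u_g,u'_g$, over all $g$, are distinct vertices outside the backbone.

A path with colors $\{b_g,h,c\}$, where $c$ is a leaf color, must have $h$ in the middle. Such paths correspond to the leaf-colored edges at $u_g$ and $u_g'$. Hence, for $g=(e,j)$ with $j\in A_i$, these edges have the colors $j,e,y_i,y_{i+1}$. Their other ends are new and distinct, so we have found all edges of $U$.

Finally, neither $\{j,e\}$ nor $\{y_i,y_{i+1}\}$ belongs to $\Gamma$. So each of $u_g,u'_g$ receives one of $j,e$ and one of $y_i,y_{i+1}$, and the block is in state 0 or 1. Thus $U=U_x$ for some $x$, and $\Gamma(x)=\Gamma$. □

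WTID belongs to NP, so Lemmas 3 and 4 give:

**Theorem 2** *WTID is strongly NP-complete, even for trees of maximum degree 3.*

We will need some numerical properties of $S$. It has $\binom N2$ members, all between 1 and $W$. A distance in $U_x$ is odd exactly when one end is a leaf and the other is not, and $S$ differs from $S(U_x)$ only in even members. Hence $S$ has exactly $\ell(\ell-2)$ odd members, and
$$2\sum_{d\in S}(-1)^d=N(N-1)-4\ell(\ell-2)=6-2\ell. \tag{2}$$
We write $\mu_d$ for the multiplicity of $d$ in $S$.

### 4.2 Hardness of GIAP for trees of bounded degree

The *charge* of a vertex $u$ of a tree is $\kappa(u)=2-\deg(u)$. A vertex with non-zero charge is called a *node*. The charges of a tree sum to 2. We write $z_+=\max(z,0)$.

The case $t=1$ of the next lemma follows from an identity of Graham and Lovász [12], and the general case can be derived from the inverse of the exponential distance matrix [3]. We give a direct proof.

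**Lemma 5** *For every tree $T$ and every $t\ge1$,*
$$f_t(T)=\sum_{(u,u')}\kappa(u)\kappa(u')\,\bigl(d(u,u')-t+1\bigr)_+ ,$$
*where the sum is over all ordered pairs of vertices.*

*Proof.* The charges on either side of an edge sum to 1. Fix a path $P$ of length $t$. It is a subpath of the path from $u$ to $u'$ exactly when $u$ lies behind the first edge of $P$ and $u'$ lies beyond its last edge. The products $\kappa(u)\kappa(u')$ over these pairs sum to $1\cdot1$. Now sum over $P$, and note that a path of length $d$ has $(d-t+1)_+$ subpaths of length $t$ in its own direction. □

For a positive integer $L$, we define a vector $\boldsymbol v$ by
$$v_0=n=LW+1,\qquad v_t=2\sum_{d\in S}(-1)^d\,(Ld-t+1)_+\quad(t\ge1). \tag{3}$$
Let $T_x$ be the tree obtained from $U_x$ by replacing each edge of weight $w$ with a path of length $Lw$. It has $n$ vertices and maximum degree 3. Its nodes are the vertices of $U_x$, and two nodes at distance $Ld$ have charges with product $(-1)^d$. By Lemma 5,
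$$\Gamma(x)=\Gamma\quad\Longrightarrow\quad\boldsymbol f(T_x)=\boldsymbol v. \tag{4}$$

In particular, if $M$ has a matching, then $\boldsymbol v$ is admissible and $v_1=2(n-1)$. Our reductions test these two conditions and reject $M$ if either fails. We may therefore assume both from now on.

**Lemma 6** *Let $L=1$. If $\boldsymbol f(T)=\boldsymbol v$, then $T$ is isomorphic to some $T_x$ with $\Gamma(x)=\Gamma$.*

*Proof.* Let $Q_d$ be the sum of $\kappa(u)\kappa(u')$ over the ordered pairs of $T$ at distance $d$. Taking second differences in Lemma 5 and in (3), we get
$$Q_d=v_d-2v_{d+1}+v_{d+2}=2(-1)^d\mu_d\qquad(d\ge1).$$
Since $\sum_{d\ge0}Q_d=(\sum_u\kappa(u))^2=4$, equation (2) gives $\sum_u\kappa(u)^2=Q_0=N$. The charges are integers, so
$$N^2=N+2\binom N2=\sum_{d\ge0}|Q_d|\le\Bigl(\sum_u|\kappa(u)|\Bigr)^2\le\Bigl(\sum_u\kappa(u)^2\Bigr)^2=N^2 .$$
Both inequalities are thus equalities. By the second, every node has charge $\pm1$. By the first, no cancellation occurs in any $Q_d$.

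Hence exactly $\mu_d$ unordered pairs of nodes are at distance $d$, for every $d\ge1$. Suppressing the vertices of degree 2 gives a weighted tree $U$ with $S(U)=S$, and Lemma 4 applies. □

For $L=1$, the number $n$ is polynomial in $m$. By (4) and Lemmas 3, 4 and 6, the isomorphism classes of trees realizing $\boldsymbol v$ are in bijection with the matchings of $M$. A proposed tree can be checked in polynomial time. We conclude:

**Theorem 3** *GIAP is strongly NP-complete for a one-letter alphabet, even on instances in which every solution is a tree of maximum degree 3.*

### 4.3 Hardness of recognition, counting and uniqueness

The *distance distribution* of a graph lists, for each $t$, the number of ordered pairs of vertices at shortest-path distance $t$.

**Corollary 1**

*(a) Deciding whether an admissible vector is the distance distribution of a connected graph is NP-complete. The same holds for trees.*

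*(b) Counting the non-isomorphic trees with a given distance distribution is #P-complete under Turing reductions.*

*(c) Deciding whether a given tree is determined up to isomorphism by its distance distribution is coNP-complete, even for maximum degree 3.*

*Proof.* Membership in the three classes holds because distances and canonical forms of trees can be computed in polynomial time.

(a) A connected graph with $n$ vertices and $v_1/2=n-1$ edges is a tree, so the reduction above applies.

(b) The reduction preserves the number of solutions. Counting the perfect matchings of a bipartite graph is #P-complete [19]. It becomes a special case of counting the solutions of 3DM if the third coordinate copies the second.

(c) We need the hardness of finding a second solution of 3DM (see [18]). We include a proof, based on the truth-setting ring of [8]. Given $M$, add a copy of each element to its own part, and add $q$ disjoint triples covering the copies. For $t\in\mathbb Z_{6q}$, add an element $z_t$ to part $t\bmod 3$ and a triple $\{z_t,z_{t+1},p_t\}$. Here $p_t$ lies in part $(t+2)\bmod 3$. It runs once through the original elements for even $t$, and once through the copies for odd $t$.

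A matching must use either exactly the even ring triples or exactly the odd ones. The first choice extends to a unique matching, which we know. The extensions of the second choice correspond to the matchings of $M$. Hence the tree built from the known matching is determined by its distance distribution if and only if $M$ has no matching. □

## 5 Hardness of approximate inference

The proof of Lemma 6 breaks down under small errors, because attaching one leaf to a tree already changes $\sum_u\kappa(u)^2$. We therefore take $L$ large, prune the short branches of an approximate solution, and round the remaining distances to multiples of $L$.

We use two functions with three continuous derivatives. The first is $\varphi(z)=\sin^4(\pi z/2)$ for $z\ge0$, with $\varphi(z)=0$ for $z\le0$. The second is a fixed function $\psi$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac34,\frac34)$. Let $B$ be an integer that bounds the absolute values of their second and third derivatives. Put
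$$\Lambda=60000\,B\ell W^2,\qquad L=\Lambda\tau ,$$
where the positive integer $\tau$ will be chosen later.

Let $\boldsymbol v$ be given by (3). From (2) and $v_1=2(n-1)$, we have
$$v_t/2=n-t+(\ell-2)(t-1)\qquad(1\le t\le L). \tag{5}$$
In Sections 5.1 and 5.2, $T$ denotes a tree of arbitrary size and degree such that
$$\|\boldsymbol f(T)-\boldsymbol v\|_{\rm cum}\le\tau^2/2. \tag{6}$$

### 5.1 Pruning an approximate solution

**Lemma 7** *If (6) holds, then $\bigl||T|-n\bigr|\le\tau/10$. Moreover, $T$ has a subtree $T'$ with at least one edge and at most $\ell$ leaves such that $|T|-|T'|\le40\ell\tau$.*

*Proof.* Put $\delta_t=f_t(T)-v_t$. By (6), the sum of $\delta_t$ over any interval is at most $\tau^2$ in absolute value. The total sum is $|T|^2-n^2$, so $\bigl||T|-n\bigr|\le\tau^2/n\le\tau/10$.

The diameter of $T$ is at least $24\tau$. Otherwise (5) would give $\delta_t\le-2L$ for $24\tau\le t<25\tau$, and these terms would sum to less than $-\tau^2$.

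If $T$ has at most $\ell$ leaves, we take $T'=T$. Assume that it has more.

*Step 1: a lower bound on the number of short paths.* Let $T_2$ be a longest path of $T$. For $k\ge3$, as long as $T_{k-1}\ne T$, choose a vertex farthest from $T_{k-1}$. Let $P_k$ be the path joining it to its nearest vertex $a_k$ in $T_{k-1}$, and put $T_k=T_{k-1}\cup P_k$. The lengths $\lambda_k$ of the paths $P_k$ are non-increasing.

We claim that two paths of $T_{k-1}$ leave $a_k$ by different edges, the first of length at least $12\tau$ and the second of length at least $\lambda_k$.

- If $a_k$ lies on $T_2$, take the longer and the shorter part of $T_2$. The shorter part has length at least $\lambda_k$ because $T_2$ is a longest path.
- Otherwise $a_k$ lies in $P_i\setminus T_{i-1}$ for some $i<k$. The first path goes to $T_2$ and continues to its farther end. The second follows $P_i$ away from $T_{i-1}$. It has length at least $\lambda_k$, since the end of $P_k$ is no farther from $T_{i-1}$ than the end of $P_i$.

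In particular, $a_k$ is not a leaf of $T_{k-1}$, so $T_k$ has exactly $k$ leaves.

Let $1\le t\le12\tau$, and count paths without direction. The tree $T_2$ has $|T_2|-t$ paths of length $t$. The union of $P_k$ with the first path of the claim contains $\lambda_k$ paths of length $t$ that are not in $T_{k-1}$. If $\lambda_k\ge t$, the union with the second path contains $t-1$ more, each having $a_k$ as an interior vertex. Therefore
$$f_t(T_k)/2\ \ge\ |T_k|-t+(t-1)\cdot\#\{i:3\le i\le k,\ \lambda_i\ge t\}. \tag{7}$$

*Step 2: every vertex is close to $T'=T_\ell$.* Suppose that $\lambda_{\ell+1}\ge2\tau$. Applying (7) to $T$ and comparing with (5), we get $\delta_t\ge2(t-1)-\tau/5$ for $1\le t\le2\tau$. These terms sum to at least $2\tau(2\tau-1)-2\tau^2/5>\tau^2$, a contradiction. Hence every vertex of $T$ is at distance less than $2\tau$ from $T'$.

Call a vertex outside $T'$ a *tip vertex* if its nearest vertex in $T'$ is at distance less than $4\tau$ from some leaf of $T'$. Call it a *side vertex* otherwise. Let $H_1$ and $H_2$ be the numbers of side and tip vertices, respectively.

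*Step 3: side vertices.* Let $2\tau<t\le4\tau$. Since $T'$ has diameter at least $24\tau$, every tip vertex is at distance $t$ from at least one vertex of $T'$. Every side vertex is at distance $t$ from at least two, because from its nearest vertex in $T'$ we can take $4\tau$ steps within $T'$ in two directions. With (7) for $T'$, this gives
$$f_t(T)/2\ge|T'|-t+2H_1+H_2=|T|-t+H_1 .$$
At least one of these $2\tau$ values of $t$ has $\delta_t\le\tau/2$. For that value, (5) gives
$$H_1\le\tau/10+4(\ell-2)\tau+\tau/4\le4\ell\tau .$$

*Step 4: tip vertices.* Assign each tip vertex to a leaf of $T'$ at distance less than $6\tau$. By the Cauchy–Schwarz inequality, at least $H_2^2/\ell$ ordered pairs of tip vertices, including equal pairs, are at distance less than $12\tau$. Thus
$$H_2^2/\ell\le\sum_{t<12\tau}\bigl(f_t(T)-f_t(T')\bigr)\le\tau^2+\sum_{t<12\tau}\bigl(v_t-f_t(T')\bigr).$$
By (5) and (7), and directly for $t=0$, each term of the last sum is at most
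$$2(H_1+H_2)+\tau/5+24(\ell-2)\tau\le2H_2+32\ell\tau-\tau .$$
Hence $H_2^2/\ell\le24\tau H_2+384\ell\tau^2$, which implies $H_2\le35\ell\tau$. Altogether, $H_1+H_2\le40\ell\tau$. □

### 5.2 Rounding the pruned tree

**Lemma 8** *If some tree $T$ satisfies (6), then $M$ has a matching.*

*Proof.* Take $T'$ from Lemma 7. In this proof, charges and nodes refer to $T'$. We have $|T|\le2LW$, and pruning removes $|T|^2-|T'|^2\le160\ell WL\tau$ paths. Therefore $\boldsymbol\delta'=\boldsymbol f(T')-\boldsymbol v$ satisfies
$$\|\boldsymbol\delta'\|_{\rm cum}\le200\ell WL\tau,\qquad \delta'_t=0\ \text{ for }t\ge2LW .$$

Let $\chi$ be either $\varphi$ or a function $z\mapsto\psi(z-a)$ with an integer $a\ge1$. Put
$$\gamma_t=\chi\Bigl(\frac tL\Bigr)-2\chi\Bigl(\frac{t-1}L\Bigr)+\chi\Bigl(\frac{t-2}L\Bigr).$$
Since $\chi$ vanishes on $(-\infty,0]$, we have $\gamma_0=0$ and $\chi(d/L)=\sum_{t\ge1}(d-t+1)_+\gamma_t$ for every integer $d\ge0$. Also $|\gamma_t|\le B/L^2$ and $|\gamma_{t+1}-\gamma_t|\le B/L^3$. Lemma 5, equation (3) and summation by parts now give
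$$\Bigl|\sum_{(u,u')}\kappa(u)\kappa(u')\,\chi\Bigl(\frac{d(u,u')}L\Bigr)-2\sum_{d\in S}(-1)^d\chi(d)\Bigr|=\Bigl|\sum_t\gamma_t\delta'_t\Bigr|\le\frac{(1+2W)B}{L^2}\,\|\boldsymbol\delta'\|_{\rm cum}\le\frac1{100}. \tag{8}$$

First take $\chi=\varphi$. This function is 0 at even integers and 1 at positive odd integers, so $2\sum_{d\in S}(-1)^d\varphi(d)=-2\ell(\ell-2)$. Let $T'$ have $\ell'$ leaves, where $2\le\ell'\le\ell$. Its positive charges sum to $\ell'$ and its negative charges sum to $2-\ell'$. Abbreviate $\kappa(u)\kappa(u')$ to $\kappa\kappa'$ and $\varphi(d(u,u')/L)$ to $\varphi$. Then (8) yields
$$\bigl[2\ell(\ell-2)-2\ell'(\ell'-2)\bigr]+\sum_{\kappa\kappa'>0}\kappa\kappa'\,\varphi+\sum_{\kappa\kappa'<0}|\kappa\kappa'|\,(1-\varphi)\le\frac1{100}.$$
The bracket and all summands are non-negative. Hence $\ell'=\ell$, and every summand is at most $1/100$.

Both $\sin^4(\pi/8)$ and $1-\cos^4(\pi/8)$ exceed $1/100$. So, for any two nodes $u,u'$, the number $d(u,u')/L$ differs by less than $1/4$ from an integer $\rho(u,u')\ge0$. This integer is even if $\kappa\kappa'>0$ and odd if $\kappa\kappa'<0$. If a node $u''$ lies on the path from $u$ to $u'$, then
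$$\rho(u,u')=\rho(u,u'')+\rho(u'',u'), \tag{9}$$
because the two sides are integers that differ by less than $3/4$.

Next take $\chi(z)=\psi(z-a)$. The first sum in (8) becomes the sum of $\kappa\kappa'$ over the pairs of nodes with $\rho=a$. It is an integer, so it equals $2(-1)^a\mu_a$. All its terms have the same sign, and therefore
$$\sum_{\rho(u,u')=a}|\kappa\kappa'|=2\mu_a\qquad(a\ge1). \tag{10}$$

Summing (10) over $a$ gives $N(N-1)$. On the other hand, $\sum_u|\kappa(u)|=2\ell-2=N$, so the sum of $|\kappa\kappa'|$ over all ordered pairs is $N^2$. The pairs with $\rho=0$ thus contribute exactly $N$. The pairs with $u=u'$ already contribute $\sum_u\kappa(u)^2\ge\sum_u|\kappa(u)|=N$. It follows that every node has charge $\pm1$, and that $\rho(u,u')\ge1$ for distinct nodes.

Suppress the vertices of degree 2 in $T'$, and give each resulting edge $\{u,u'\}$ the weight $\rho(u,u')$. By (9) and (10), this weighted tree $U$ has $S(U)=S$. By Lemmas 3 and 4, $M$ has a matching. □

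### 5.3 Hardness of GIAP-M

**Theorem 4** *Fix $\varepsilon>0$, and let $\|\cdot\|$ be the cumulative norm or an $L_p$ norm. Unless P=NP, no polynomial time algorithm distinguishes between the following two cases for an admissible vector $\boldsymbol v$:*

*(i) $\boldsymbol f(T)=\boldsymbol v$ for some tree $T$ of maximum degree 3;*

*(ii) $\|\boldsymbol f(G)-\boldsymbol v\|>n^{-\varepsilon}\|\boldsymbol v\|$ for every graph $G$.*

*Proof.* Choose $\tau=(24N^2\Lambda^2W^2)^{\lceil1/\varepsilon\rceil}$. Then $\boldsymbol v$ can be computed in time polynomial in $m$. Since $\tau\le n\le2\Lambda W\tau$, we have
$$n^\varepsilon\ge24N^2\Lambda^2W^2,\qquad 3N^2n^{2-\varepsilon}\le\tau^2/2. \tag{11}$$

If $M$ has a matching, then (i) holds by Lemma 3 and (4). Conversely, suppose that some graph $G$ violates (ii). Then $G$ is a tree. By Lemma 8, it suffices to show that $G$ satisfies (6). For the cumulative norm, this follows from (11) and $\|\boldsymbol v\|_{\rm cum}=n^2$.

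For the $L_p$ norm, (3) gives $v_t\le N^2n$, and hence
$$\|\boldsymbol f(G)-\boldsymbol v\|_p\le N^2n^{1+1/p-\varepsilon}\le n^{1+1/p}.$$
If $G$ had diameter at least $3n$, then $f_t(G)\ge2n$ and $v_t=0$ for $n\le t<2n$, and the error would be at least $2n^{1+1/p}$. So $\boldsymbol f(G)-\boldsymbol v$ has at most $3n$ non-zero coordinates. By Hölder's inequality and (11),
$$\|\boldsymbol f(G)-\boldsymbol v\|_{\rm cum}\le(3n)^{1-1/p}\,\|\boldsymbol f(G)-\boldsymbol v\|_p\le3N^2n^{2-\varepsilon}\le\tau^2/2. \qquad\square$$

Let OPT denote the minimum error for $\boldsymbol v$. In case (i) we have ${\rm OPT}=0$, and the error of an output tree can be evaluated in polynomial time. This gives:

**Corollary 2** *Unless P=NP, no polynomial time algorithm for GIAP-M guarantees error at most $\alpha(n)\cdot{\rm OPT}+n^{-\varepsilon}\|\boldsymbol v\|$, for any function $\alpha$ and any fixed $\varepsilon>0$. In particular, the running time in Theorem 1 cannot be made polynomial in both $n$ and $1/\varepsilon$.*

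For comparison, the one-vertex tree always has error at most $\|\boldsymbol v\|$. Thus no efficient algorithm improves this trivial guarantee by a polynomial factor.

## 6 Conclusion

We have determined the complexity of inferring a tree from the frequency of all its non-tottering paths, which was left open in [1]. For a one-letter alphabet, and already for maximum degree 3, the results are as follows:

- Exact inference is strongly NP-complete, counting the solutions is #P-complete, and deciding whether a given solution is unique is coNP-complete.
- Relative error $n^{-\varepsilon}$ cannot be achieved in polynomial time in any $L_p$ norm or in the cumulative norm, unless P=NP.
- In the cumulative norm, the optimum can be approximated within $\varepsilon\|\boldsymbol v\|$ in polynomial time for every fixed $\varepsilon>0$.

Neither the alphabet size nor the degree bound can be lowered, since a tree of maximum degree 2 is a path.

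Two questions remain open. One is whether an approximation scheme like that of Theorem 1 exists for the $L_1$ or $L_2$ norm. The other is whether Theorem 3 holds when tottering paths of all lengths are counted. Our reduction does not cover that case, because the state of a block affects the tottering paths that enter it from outside.

## References

[1] T. Akutsu, D. Fukagawa, J. Jansson, K. Sadakane, Inferring a graph from path frequency, Discrete Appl. Math. 160 (2012) 1416–1428.

[2] G.H. Bakir, A. Zien, K. Tsuda, Learning to find graph pre-images, in: Proc. 26th DAGM Symposium, Lecture Notes in Computer Science, vol. 3175, 2004, pp. 253–261.

[3] R.B. Bapat, A.K. Lal, S. Pati, A $q$-analogue of the distance matrix of a tree, Linear Algebra Appl. 416 (2006) 799–814.

[4] D. Bartha, P. Burcsi, Z. Lipták, Reconstruction of trees from jumbled and weighted subtrees, in: Proc. 27th Annual Symposium on Combinatorial Pattern Matching, 2016, pp. 10:1–10:13.

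[5] J. Böker, L. Härtel, N. Runde, T. Seppelt, C. Standke, The complexity of homomorphism reconstructibility, in: Proc. 41st International Symposium on Theoretical Aspects of Computer Science, 2024.

[6] F. Buckley, F. Harary, Distance in Graphs, Addison-Wesley, Redwood City, CA, 1990.

[7] R.J. Faudree, C.C. Rousseau, R.H. Schelp, Theory of path length distributions I, Discrete Math. 6 (1973) 35–52.

[8] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, W.H. Freeman, New York, 1979.

[9] S. Gaspers, M. Liedloff, M. Stein, K. Suchan, Complexity of splits reconstruction for low-degree trees, Discrete Appl. Math. 180 (2015) 89–100.

[10] T. Gervens, M. Grohe, L. Härtel, P. da Silva Fonseca, The complexity of homomorphism reconstruction revisited, arXiv:2602.12780, 2026.

[11] D. Goldman, S. Istrail, G. Lancia, A. Piccolboni, B. Walenz, Algorithmic strategies in combinatorial chemistry, in: Proc. 11th ACM-SIAM Symposium on Discrete Algorithms, 2000, pp. 275–284.

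[12] R.L. Graham, L. Lovász, Distance matrix polynomials of trees, Adv. Math. 29 (1978) 60–88.

[13] H. Hosoya, On some counting polynomials in chemistry, Discrete Appl. Math. 19 (1988) 239–257.

[14] P. Mahé, N. Ueda, T. Akutsu, J-L. Perret, J-P. Vert, Extensions of marginalized graph kernels, in: Proc. 21st International Conference on Machine Learning, 2004, pp. 552–559.

[15] H. Nagamochi, A detachment algorithm for inferring a graph from path frequency, Algorithmica 53 (2009) 207–224.

[16] B.E. Sagan, Y-N. Yeh, P. Zhang, The Wiener polynomial of a graph, Int. J. Quantum Chem. 60 (1996) 959–969.

[17] S.S. Skiena, W.D. Smith, P. Lemke, Reconstructing sets from interpoint distances, in: Proc. 6th Annual Symposium on Computational Geometry, 1990, pp. 332–339.

[18] N. Ueda, T. Nagao, NP-completeness results for NONOGRAM via parsimonious reductions, Technical Report TR96-0008, Tokyo Institute of Technology, 1996.

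[19] L.G. Valiant, The complexity of computing the permanent, Theoret. Comput. Sci. 8 (1979) 189–201.
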